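\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\eps}{\epsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\barx}{\bar{x}}
\newcommand{\barX}{\bar{X}}
\newcommand{\barM}{\bar{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{A Finite Blocklength Converse for the Arbitrarily-Varying Channel and the Limits of Efficiently Computable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
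A finite blocklength converse is given for deterministic codes over an arbitrarily-varying channel (AVC) with finite alphabets, under average probability of error. The converse is a linear program that contains both the meta-converse and the symmetrization argument. For any fixed integer $L\ge1$ and $\delta>0$, a program of size quasi-polynomial in the single-shot alphabets suffices for the following guarantee: its bound at error probability $\eps$ is attained by a code with error probability $L\eps+\delta$, to within $\frac{1}{L+1}\log|\calS|+O(\log\log|\calS|)$ bits, where $\calS$ is the set of states. It follows that the converse is tight to first order, at vanishing error, for every sequence of finite AVCs with at most exponentially many states, regardless of memory or constraints. The coefficient $\frac{1}{L+1}$ is exact for this converse in the worst case over channels. Moreover, unless NP has quasi-polynomial time algorithms, no bound computable in quasi-polynomial time has a smaller worst-case coefficient.
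\end{abstract}

\section{Introduction}

Finite blocklength information theory rests on a pair of bounds that nearly meet. For any non-adversarial channel, the meta-converse of \cite{PPV} is a linear program \cite{Matthews}, and if the error probability may grow by $\delta$, then some code comes within $\log(1/\delta)+O(1)$ bits of it \cite{BF}. The arbitrarily-varying channel (AVC) \cite{BBT} without shared randomness is harder, because an adversary who knows the code can imitate the transmitter. For memoryless channels, the effect of this attack on capacity is described by symmetrizability \cite{Ericson,CN}. Kosut and Kliewer \cite{KK} formulated the single-shot AVC and proved an achievability bound for it, based on a test between pairs of codewords. Their converse, however, is a non-adversarial one, which also holds with shared randomness. As they point out, the resulting bounds can disagree even in the first-order term. This raises the question of whether the AVC has a counterpart of the meta-converse, and of how tight such a bound can be.

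In this paper we answer both questions, for finite alphabets and average probability of error, in the worst case over channels. Let $M^\star(\eps)$ be the size of the best deterministic code. We define a linear programming bound $\barM_k(\eps)$, which models an adversary who inspects about $k$ entries of the encoding and decoding tables. For fixed $L\ge1$ and $\delta>0$, and a suitable $k=O(\log|\calX|)$, we prove that every AVC satisfies
\begin{equation}\label{eq:main}
\log M^\star(\eps)\le\log\barM_k(\eps)\le\log M^\star(L\eps+\delta)+\frac{\log|\calS|}{L+1}+O(\log\log(4|\calS|))
\end{equation}
(Thms.~\ref{thm:converse} and \ref{thm:achievability}). Letting $L$ grow shows that the converse yields the capacity of any sequence of AVCs with $\log|\calS|=O(n)$ at blocklength $n$. We then show that the term $\frac{1}{L+1}\log|\calS|$ is the right one for every $L$. It is attained by an explicit channel (Thm.~\ref{thm:tight}), and improving its coefficient, by any method, is NP-hard (Thm.~\ref{thm:hard} and Corollary~\ref{cor:threshold}). These are single-shot results. For an $n$-length channel with fixed letter alphabets the program has size $2^{O(n^2)}$, whereas the number of codes is doubly exponential in $n$; we do not obtain new single-letter formulas.

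The closest earlier work is \cite{KK}, from which we take the pairwise decoder, and that of Barman and Fawzi \cite{BF}, who determined the approximability of the optimal success probability without an adversary. Linear programming converses for other non-adversarial problems appear in \cite{JK}. Our program is a Sherali--Adams relaxation \cite{SA}. Its analysis begins with a conditioning step known as correlation rounding \cite{BRS,RT}, a relative of wringing \cite{Ahlswede}. The fact that a rate penalty limits the number of codewords that one state can imitate is familiar from list decoding \cite{Hughes}. The hardness proof adapts the use of cliques and Ramsey's theorem by Chekuri and Khanna \cite{CK} for packing integer programs. The main new step is Lemma~\ref{lemma:test}, which builds from the program a pairwise test accurate enough for the achievability and hardness results to meet.

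\section{Preliminaries}

\subsection{Notation}

We write $[M]=\{1,\ldots,M\}$, $(a)^+=\max\{a,0\}$, and $\one(\cdot)$ for an indicator. The $r$-fold product of a distribution $P$ is $P^r$. The function $\log$ has base $2$, while entropy $H$ and relative entropy $D$ are in nats. An algorithm runs in \emph{quasi-polynomial} time if it takes $2^{(\log z)^{O(1)}}$ steps on inputs of length $z$, and QP is the class of problems that have such an algorithm.

\subsection{Problem Description}

We use the single-shot model of \cite{KK}. An AVC consists of finite sets $\calX,\calS,\calY$ of inputs, states and outputs, with $|\calX|\ge2$, and transition probabilities $W(y|x,s)$. A pair of maps $\phi:[M]\to\calX$ and $\psi:\calY\to[M]$ is an $(M,\eps)$ code if
\begin{equation}\label{eq:code}
\frac1M\sum_{i=1}^M W(\psi^{-1}(i)|\phi(i),s)\ge1-\eps\quad\text{for all }s\in\calS.
\end{equation}
The largest such $M$ is $M^\star(\eps)$, which is infinite if $\eps\ge1$. In computational statements, the input is the table of rational numbers $W(y|x,s)$.

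A channel of blocklength $n$ is a single-shot AVC whose alphabets $\calX_n,\calS_n,\calY_n$ are the sets of permitted sequences. This covers cost constraints and memory. For a sequence of such channels we write $M^\star(n,\eps)$, and the capacity is
\begin{equation}
C=\lim_{\eps\to0}\,\liminf_{n\to\infty}\,\frac1n\log M^\star(n,\eps).
\end{equation}

\section{Finite Blocklength Converse Bound}

A code with $N$ messages is a table with $N+|\calY|$ \emph{entries}, namely $\phi(i)\in\calX$ for $i\in[N]$ and $\psi(y)\in[N]$ for $y\in\calY$. An \emph{assignment} $\alpha$ gives values to some of the entries, and $|\alpha|$ is their number. The assignment of the value $a$ to the entry $e$ is written $[e=a]$, and $\alpha\wedge\beta$ is the union of two assignments.

For $k\ge2$, an $(N,\eps)$ \emph{pseudo-code of order $k$} is a collection of numbers $p(\alpha)\ge0$, indexed by the assignments with $|\alpha|\le k$, such that $p(\emptyset)=1$,
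\begin{equation}\label{eq:consistency}
\sum_a p(\alpha\wedge[e=a])=p(\alpha)\quad\text{for all entries $e$ and all }|\alpha|\le k-1,
\end{equation}
and
\begin{equation}\label{eq:reliability}
\frac1N\sum_{i,x,y}W(y|x,s)\,p\big(\alpha\wedge[\phi(i)=x]\wedge[\psi(y)=i]\big)\ge(1-\eps)\,p(\alpha)\quad\text{for all $s$ and all }|\alpha|\le k-2.
\end{equation}
By convention, $p$ is zero on a union of conflicting assignments. Condition \eqref{eq:consistency} says that any $k$ entries look like part of a random code. Condition \eqref{eq:reliability} says that this code stays reliable after the adversary has seen any $k-2$ entries. Let $\barM_k(\eps)$ be the largest $N$ for which such a pseudo-code exists.

\begin{theorem}\label{thm:converse}
For any AVC, $k\ge2$ and $\eps\in[0,1)$,
\begin{equation}
M^\star(\eps)\le\barM_k(\eps).
\end{equation}
The bound can be computed by testing the feasibility of at most $|\calY|/(1-\eps)$ linear programs, each with $\big(|\calX||\calS||\calY|/(1-\eps)\big)^{O(k)}$ variables and constraints.
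\end{theorem}

\begin{remark}
For $k=2$ and $|\calS|=1$, the program is the non-signaling form of the meta-converse \cite{Matthews}. Symmetrization enters at $k=3$. Define
\begin{equation}\label{eq:xi}
\xi(x,\barx,y)=\frac1{N^2}\sum_{i\ne j}p\big([\phi(i)=x]\wedge[\phi(j)=\barx]\wedge[\psi(y)=i]\big),
\end{equation}
and let $X,\barX$ be the codewords of two independent uniform messages. For any jamming kernel $U(s|\barx)$, put $V(y|x,\barx)=\sum_sU(s|\barx)W(y|x,s)$. Then \eqref{eq:reliability} gives $\sum\xi V\ge1-\eps-1/N$, while \eqref{eq:consistency} gives $\sum_{x,\barx}\xi(x,\barx,y)\le1/N$ and $\xi(x,\barx,y)+\xi(\barx,x,y)\le\bbP(X=x,\barX=\barx)$. Hence, for any distribution $Q$ on $\calY$ and any $\gamma\ge0$,
\begin{equation}
1-\eps\le\frac{\gamma+1}N+\frac12\,\bbE\sum_y\Big(\max\{V(y|X,\barX),V(y|\barX,X)\}-\gamma Q(y)\Big)^+.
\end{equation}
If $U$ symmetrizes the channel, then $\gamma=0$ gives $\eps\ge\frac12-\frac1N$, as in \cite{Ericson}. If $U$ ignores $\barx$, then bounding the maximum by a sum of positive parts gives the Lagrangian form of the meta-converse, up to the term $1/N$.
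\end{remark}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:converse}]
Given an $(N,\eps)$ code, let $p(\alpha)=1$ if the code agrees with $\alpha$, and $p(\alpha)=0$ otherwise. Then \eqref{eq:consistency} is clear, and \eqref{eq:reliability} follows from \eqref{eq:code}. For any pseudo-code, \eqref{eq:reliability} with $\alpha=\emptyset$ gives $1-\eps\le\frac1N\sum_{i,y}p([\psi(y)=i])=|\calY|/N$. Thus only $N\le|\calY|/(1-\eps)$ need be tried. For each $N$ the conditions are linear in $p$, and counting assignments gives the stated size.
\end{IEEEproof}

\section{Finite Blocklength Achievability Bound}

Our main result converts a pseudo-code into a deterministic code.

\begin{theorem}\label{thm:achievability}
There is an absolute constant $c$ with the following property. Consider any AVC, $\eps\in[0,1)$, $\delta\in(0,1)$ and integer $L\ge1$. Let $v=\lceil cL/\delta\rceil$, $k\ge v^7\log|\calX|$ and $R=\log\barM_k(\eps)$. Then
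\begin{equation}\label{eq:achievability}
\log M^\star(L\eps+\delta)\ge R-\Delta-21\log\big(v\log(2|\calS|)\big),
\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta=\min\left\{R,\frac{(\log|\calS|-R)^+}{L}\right\}\le\frac{\log|\calS|}{L+1}.
\end{equation}
\end{theorem}

With $L=1$, the error probability grows only by $\delta$, and the code size is determined within a factor of $\sqrt{|\calS|}$, up to logarithmic factors. With $L=\lceil\log(2|\calS|)\rceil$, the gap is $O(\log\log(4|\calS|)+\log\frac1\delta)$ bits, and the error probability is multiplied by about $\log|\calS|$. The latter is the regime of \cite[Thm.~1]{KK}, in which a pairwise error probability is multiplied by $2\log(3|\calS|)$. Large constant values of $L$ give first-order tightness.

\begin{corollary}\label{cor:capacity}
Consider a sequence of AVCs with $\log|\calS_n|=O(n)$, and let $k_n/\log|\calX_n|\to\infty$. Then
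\begin{equation}
C=\lim_{\eps\to0}\,\liminf_{n\to\infty}\,\frac1n\log\barM_{k_n}(n,\eps).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Thm.~\ref{thm:converse} gives one inequality. For the other, apply Thm.~\ref{thm:achievability} with $\delta=\eps$, divide by $n$, and let $n\to\infty$, $\eps\to0$ and $L\to\infty$, in that order.
\end{IEEEproof}

The plan of the proof of Thm.~\ref{thm:achievability} is as follows. From the pseudo-code we extract an input distribution, a score $A(x,y)$, and a pairwise test $Z(x,\barx,y)$. After giving up about $\Delta$ bits, we can arrange that each state makes at most $L$ codewords serious rivals to a transmitted codeword of high score. Each rival wins with probability at most about $\eps$, and the score is low with probability at most about $\eps$. This gives $(L+1)\eps$, which is too large by $\eps$. To save the difference, we lower the score threshold until a low score and a loss to one of the rivals \emph{together} have probability about $\eps$. Lowering the threshold by a factor $t$ inflates our bound on the chance of a further rival by $1/t$. However, the chance that a codeword requires such a low threshold shrinks by $t$, and the two effects cancel.

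A pseudo-code is not a distribution on codes, so we first explain how to compute probabilities with it. We use three kinds of \emph{probes}.
\begin{itemize}
\item A \emph{sample} draws $J$ uniformly from $[N]$ and reads the codeword $\phi(J)$.
\item An \emph{$s$-trial} draws $I$ uniformly from $[N]$, reads $X=\phi(I)$, draws $Y\sim W(\cdot|X,s)$, and reads $\hat I=\psi(Y)$.
\item A \emph{$Q$-query} draws $Y$ from a distribution $Q$ and reads $\psi(Y)$.
\end{itemize}
An outcome of a probe determines an assignment. It also has a weight, equal to $1/N$, $W(y|x,s)/N$ or $Q(y)$ respectively. For a list of probes that read at most $k$ entries in total, define the probability of a list of outcomes to be the product of their weights, multiplied by $p$ of the union of their assignments. Summing out the steps of a probe in reverse order, using \eqref{eq:consistency}, shows that this is a probability distribution with the first two properties below. The third property is \eqref{eq:reliability}.
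\begin{itemize}
\item[(F1)] Omitting a probe does not change the joint law of the others, and identical probes are exchangeable. The pair $(I,X)$ of an $s$-trial acts as a sample, and given this pair and the other probes, $Y\sim W(\cdot|X,s)$.
\item[(F2)] The index drawn by a sample or a trial is uniform and independent of the outcomes of all other probes.
\item[(F3)] Given the outcomes of all other probes, a trial has $\hat I=I$ with probability at least $1-\eps$.
\end{itemize}

For the rest of this section, $v\ge2$ is an integer and
\begin{equation}
\tau=1/v,\qquad m=v^2,\qquad r=v^3.
\end{equation}
The first lemma is the conditioning argument of \cite{BRS,RT}, in the form we need.

\begin{lemma}\label{lemma:condition}
If an $(N,\eps)$ pseudo-code of order $k\ge v^7\log|\calX|$ exists, then there is one of order $r+2m+2$ with the following property. Let $\barX,X_1,\ldots,X_r$ be the codewords of $r+1$ samples, and let $P$ be their common distribution. There is a subset $\calG$ of the support of $P$ such that $P(\calG)\ge1-\tau$ and
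\begin{equation}\label{eq:good}
D(P_{X_1\cdots X_r|\barX=\barx}\|P^r)\le1\quad\text{for all }\barx\in\calG.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $d=\lceil v^4\ln|\calX|\rceil$. Since $v\ge2$ and $|\calX|\ge2$, we have $dr+2m+2\le k$. Take $dr+1$ samples, with outcomes $U_l=(J_l,X_l)$, and let $h_j=H(X_{j+1}|U^j)$, where $U^j=(U_1,\ldots,U_j)$. By exchangeability, $\ln|\calX|\ge h_0\ge\cdots\ge h_{dr}\ge0$. So $h_j-h_{j+r}\le v^{-4}$ for some $j\in\{0,r,\ldots,(d-1)r\}$. By the chain rule,
\begin{align}
\bbE\,D\big(P_{X_{j+2}\cdots X_{j+r+1}|X_{j+1},U^j}\,\big\|\,P_{X_{j+1}|U^j}^r\big)
&=rh_j-H(X_{j+2},\ldots,X_{j+r+1}|X_{j+1},U^j)\nonumber\\
&\le r(h_j-h_{j+r})\le\tau.
\end{align}
Fix a value of $U^j$, of positive probability, for which the conditional expectation of this divergence is at most $\tau$. Let $\beta$ be its assignment. Then $p(\cdot\wedge\beta)/p(\beta)$ is an $(N,\eps)$ pseudo-code of order $k-j\ge r+2m+2$. Markov's inequality gives the set $\calG$.
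\end{IEEEproof}

The second lemma constructs the test. We interpret $Z(x,\barx,y)$ as the probability that $x$ beats $\barx$ when $y$ is received. Below, $\bbP_s$ and $\bbE_s$ refer to $(X,Y)\sim P(x)W(y|x,s)$, and inputs range over the support of $P$.

\begin{lemma}\label{lemma:test}
Suppose that an $(N,\eps)$ pseudo-code of order $k\ge v^7\log|\calX|$ exists, with $N\ge v$. Let $\eps'=\eps+4\tau$. There exist a distribution $P$, a set $\calG$ with $P(\calG)\ge1-\tau$, and functions $A(x,y)$ and $Z(x,\barx,y)$ with values in $[0,1]$ and $Z(x,\barx,y)+Z(\barx,x,y)=1$, such that for every $s\in\calS$ and $t\in(0,\tau]$ the quantities
\begin{equation}
\pi_{s,t}=\bbP_s(A(X,Y)<t),\qquad q_{s,t}(\barx)=\bbE_s\big[\one(A(X,Y)\ge t)\,Z(\barx,X,Y)\big]
\end{equation}
satisfy
\begin{gather}
\pi_{s,t}\le\eps',\qquad q_{s,t}(\barx)\le\eps'\ \text{ for all }\barx\in\calG,\label{eq:test1}\\
\sum_{\barx}P(\barx)\,q_{s,t}(\barx)\le\frac1{t\,\tau^4N},\label{eq:test2}\\
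P\big(\{\barx\in\calG:\pi_{s,t}+q_{s,t}(\barx)>\eps'\}\big)\le\frac t{\tau^4N}.\label{eq:test3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Take the pseudo-code, $P$ and $\calG$ from Lemma~\ref{lemma:condition}. With $\xi$ as in \eqref{eq:xi}, define
\begin{align}
A(x,y)&=\frac1{NP(x)}\sum_ip\big([\phi(i)=x]\wedge[\psi(y)=i]\big),&
B(x,\barx,y)&=\frac{\xi(x,\barx,y)}{P(x)P(\barx)},\\
G(x,\barx,y)&=B(x,\barx,y)+\tau A(x,y),&
Z(x,\barx,y)&=\frac{G(x,\barx,y)}{G(x,\barx,y)+G(\barx,x,y)},
\end{align}
where $Z=1/2$ if the denominator vanishes. By \eqref{eq:consistency}, $A\le1$, and for all $x,y$,
\begin{equation}
\sum_{\barx}P(\barx)A(\barx,y)=\frac1N,\qquad\sum_{\barx}P(\barx)B(\barx,x,y)\le\frac1N.
\end{equation}
If $A(x,y)\ge t$, then $Z(\barx,x,y)\le G(\barx,x,y)/(\tau t)$. So the left side of \eqref{eq:test2} is at most $2/(\tau tN)$, which proves \eqref{eq:test2}. In an $s$-trial,
\begin{equation}\label{eq:trial}
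\bbP(X=x,\,Y=y,\,\hat I=I)=P(x)W(y|x,s)A(x,y).
\end{equation}
Thus $\bbE_sA(X,Y)\ge1-\eps$. Since $\one(A<t)\le1-A+t$, we obtain $\pi_{s,t}\le\eps+t\le\eps'$.

For the remaining claims, fix $s$ and consider the following probes: a sample $(J,\barX)$, a main $s$-trial $(I,X,Y,\hat I)$, a further $m$ auxiliary $s$-trials, and one $Q$-query with $Q(y)=\sum_xP(x)W(y|x,s)$. Let $\calE$ be the event that $J$ is among the $m+1$ messages decoded in the auxiliary trials and the query. Fix $\barx$, let $\bbP'$ denote probability conditioned on $\barX=\barx$, and put
\begin{equation}
\omega=\bbP'(\calE),\qquad\rho=\omega+\tau.
\end{equation}
For $P(x)W(y|x,s)>0$, define $B_1,B_2,B_3$ by
\begin{align}
P(x)W(y|x,s)B_1(x,y)&=\bbP'(X=x,\,Y=y,\,\hat I=I\ne J,\,\calE),\\
P(x)W(y|x,s)B_2(x,y)&=\bbP'(X=x,\,Y=y,\,\hat I=J\ne I,\,\calE),\\
P(x)W(y|x,s)B_3(x,y)&=\bbP'(X=x,\,Y=y,\,\hat I=J\ne I,\,\calE^c),
\end{align}
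and let $w(x)=\bbP'(X=x,\calE)/P(x)$. From the definitions and (F1),
\begin{equation}\label{eq:Bs}
B_1(x,y)\le B(x,\barx,y),\qquad B_2(x,y)+B_3(x,y)=B(\barx,x,y),\qquad B_1(x,y)+B_2(x,y)\le w(x).
\end{equation}
We claim that if $\barx\in\calG$, then
\begin{align}
\bbE_sB_1(X,Y)&\ge(1-\eps-\tau)\,\omega,\label{eq:est1}\\
\bbE_sB_3(X,Y)&\le\tau^2,\label{eq:est2}\\
\bbE_sA(\barx,Y)&\le\omega,\label{eq:est3}\\
\bbE_s(w(X)-\omega)^+&\le\tau\rho/2.\label{eq:est4}
\end{align}
Inequality \eqref{eq:est1} follows from (F3), (F2) and $1/N\le\tau$. The left side of \eqref{eq:est2} is at most the probability that the main trial is the only one of $m+1$ exchangeable trials to decode to $J$, which is at most $1/(m+1)$. The left side of \eqref{eq:est3} is the probability under $\bbP'$ that the query decodes to $J$, an event contained in $\calE$.

To prove \eqref{eq:est4} we may assume $\omega>0$. Let $\tilde P$ be the law of $X$ given $\barX=\barx$ and $\calE$. Replace the main trial by $r$ samples with codewords $X^r$, so that $r+2m+2$ entries are read. By (F1), each of these codewords has conditional law $\tilde P$. Therefore
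\begin{equation}
\omega rD(\tilde P\|P)\le\omega D(P_{X^r|\barX=\barx,\calE}\|P^r)\le D(P_{X^r|\barX=\barx}\|P^r)+\ln2\le2.
\end{equation}
Here the first step is superadditivity of relative entropy against a product distribution. The second holds because conditioning on a binary variable raises the average divergence by a mutual information, which is at most $\ln2$. The third is \eqref{eq:good}. The left side of \eqref{eq:est4} equals $\omega$ times the total variation distance between $\tilde P$ and $P$. By Pinsker's inequality, it is at most $\sqrt{\omega/r}=\tau\sqrt{\omega\tau}\le\tau\rho/2$. This proves the claim.

Now let $t\in[0,\tau]$ and $\barx\in\calG$, and define the following functions of $(x,y)$:
\begin{equation}
g=\big(B_1(x,y)+\tau A(x,y)\big)\one(A(x,y)\ge t),\qquad\bar g=G(\barx,x,y).
\end{equation}
If $g>0$, then since $g\le G(x,\barx,y)$,
\begin{equation}\label{eq:linearize}
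\one(A(x,y)\ge t)\,Z(x,\barx,y)\ge\frac g{g+\bar g}=\frac g\rho-\frac g{g+\bar g}\cdot\frac{g+\bar g-\rho}\rho\ge\frac{g-(g+\bar g-\rho)^+}\rho.
\end{equation}
The inequality between the outer expressions also holds if $g=0$. By \eqref{eq:Bs} and $A\le1$,
\begin{equation}
(g+\bar g-\rho)^+\le(w(x)-\omega)^++B_3(x,y)+\tau A(\barx,y),
\end{equation}
so \eqref{eq:est2}--\eqref{eq:est4} give $\bbE_s(g+\bar g-\rho)^+\le\frac32\tau\rho$. Let
\begin{equation}
\ell_t(\barx)=\bbP'\big(\hat I=I,\,A(X,Y)<t,\,\calE\big).
\end{equation}
By \eqref{eq:est1} and $\bbE_s[A\one(A\ge t)]\ge1-\eps-\tau$, we have $\bbE_sg\ge(1-\eps-\tau)\rho-\ell_t(\barx)$. The expectation of the left side of \eqref{eq:linearize} is $1-\pi_{s,t}-q_{s,t}(\barx)$. Since $\rho\ge\tau$, we conclude that
\begin{equation}\label{eq:joint}
\pi_{s,t}+q_{s,t}(\barx)\le\eps+\tfrac52\tau+\ell_t(\barx)/\tau.
\end{equation}
As $\ell_0=0$ and $q_{s,t}\le q_{s,0}$, this completes the proof of \eqref{eq:test1}.

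Finally, we average $\ell_t$ over all $\barx$, which removes the conditioning. By (F2), $J$ is independent of the trials and the query, so given their outcomes, $\calE$ has probability at most $(m+1)/N$. Using \eqref{eq:trial},
\begin{equation}
\sum_{\barx}P(\barx)\ell_t(\barx)\le\frac{m+1}N\,\bbE_s\big[A(X,Y)\one(A(X,Y)<t)\big]\le\frac{(m+1)t}N.
\end{equation}
By \eqref{eq:joint}, every $\barx$ in the set in \eqref{eq:test3} has $\ell_t(\barx)>\frac32\tau^2$. Since $m+1\le\frac32\tau^{-2}$, Markov's inequality proves \eqref{eq:test3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:achievability}]
The inequality in \eqref{eq:Delta} is trivial if $R\ge\log|\calS|$. Otherwise it follows by averaging the two terms of the minimum with weights $\frac1{L+1}$ and $\frac L{L+1}$. Put
\begin{equation}
N=\barM_k(\eps),\qquad b=v\log(2|\calS|),\qquad\mu=\min\{1,N/|\calS|\}^{1/L}.
\end{equation}
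Note that $b\ge v\ge c$, $\tau\ge1/b$ and $\log|\calS|\le\tau b$. A code with one message has no errors. So to prove \eqref{eq:achievability} it suffices to assume $\mu N>b^{21}$, and to find a code with at least $\mu Nb^{-21}$ messages. In particular $N\ge v$, and Lemma~\ref{lemma:test} applies. Let
\begin{equation}
M=\lceil\mu Nb^{-17}\rceil\ge b^4,\qquad\zeta=b^{-2},\qquad u=\frac M{\tau^5\zeta N}.
\end{equation}
Then $\mu b^{-17}\le u\le2\mu b^{-10}\le1$. Let $l^\star$ be the largest integer with $2^{l^\star}u\le1$. For $c$ large enough, $l^\star\le\log|\calS|+17\log b\le b-2$. We use the thresholds $t_l=\tau2^{-l}$, for levels $l=0,\ldots,l^\star$.

\emph{Codebook.} Draw $C_1,\ldots,C_M$ independently from $P$. For a given state $s$, call an index $j$ \emph{heavy at level $l$} if $q_{s,t_l}(C_j)>\zeta$. Call it \emph{costly at level $l$} if $C_j\in\calG$ and $\pi_{s,t_l}+q_{s,t_l}(C_j)>\eps'$. By \eqref{eq:test2}, Markov's inequality and \eqref{eq:test3},
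\begin{equation}\label{eq:counts}
M\,\bbE q_{s,t_l}(C_j)\le2^lu\zeta,\qquad M\,\bbP(j\text{ heavy at }l)\le2^lu,\qquad M\,\bbP(j\text{ costly at }l)\le2^{-l}u.
\end{equation}
An \emph{obstruction} for $s$ is a set of distinct indices of one of three types:
\begin{enumerate}
\item $L+1$ indices that are heavy at level $0$;
\item for some $l<l^\star$, $L$ indices that are costly at level $l$, and one more that is heavy at level $l+1$;
\item $L$ indices that are costly at level $l^\star$.
\end{enumerate}
By \eqref{eq:counts} and independence, the expected number of the first type is at most $u^{L+1}$. For the second type it is at most $(2^{-l}u)^L2^{l+1}u\le2u^{L+1}$ for each $l$. For the third it is at most $(2^{-l^\star}u)^L\le2u^{L+1}$, because $2^{-l^\star}<2u$. The expected number of obstructions over all states is therefore at most
\begin{equation}
2b|\calS|u^{L+1}=\frac{2b|\calS|u^L}{\tau^5\zeta N}\,M\le2b^8\,\frac{|\calS|\mu^L}N\,(2b^{-10})^LM\le4b^{-2}M\le\tau M.
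\end{equation}
Delete one index from each obstruction, and delete every $j$ with $C_j\notin\calG$. With probability at least $1/2$, at most $4\tau M$ indices are deleted.

\emph{Concentration.} Fix $s$ and $l$, which we drop from the notation, so that $\pi=\pi_{s,t_l}$ and $q=q_{s,t_l}$. Define
\begin{align}
f_0(x)&=\sum_yW(y|x,s)\one(A(x,y)<t_l),\\
f(x,\barx)&=\sum_yW(y|x,s)\one(A(x,y)\ge t_l)Z(\barx,x,y).
\end{align}
Their means over $x\sim P$ are $\pi$ and $q(\barx)$. Call an index \emph{light} if it is not heavy at level $l$. As in \cite{CN,KK}, we split the interfering codewords by their order:
\begin{equation}
F_i^-=\min\Big\{1,\sum_{\text{light }j<i}f(C_i,C_j)\Big\},\qquad F_i^+=\min\Big\{1,\sum_{\text{light }j>i}f(C_i,C_j)\Big\}.
\end{equation}
Consider the following inequalities, in which deleted indices are included:
\begin{gather}
\sum_{\text{light }j}q(C_j)\le\tau,\label{eq:conc1}\\
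\frac1M\sum_if_0(C_i)\le\pi+\tau,\qquad\frac1M\sum_{i\ne j}f(C_i,C_j)\le q(C_j)+\tau\ \text{ for each }j,\label{eq:conc2}\\
\frac1M\sum_i\big(F_i^--\bbE[F_i^-|C_1,\ldots,C_{i-1}]\big)\le\tau,\qquad\frac1M\sum_i\big(F_i^+-\bbE[F_i^+|C_{i+1},\ldots,C_M]\big)\le\tau.\label{eq:conc3}
\end{gather}
The variables $V_j=\zeta^{-1}q(C_j)\one(j\text{ light})$ are independent and lie in $[0,1]$, and $\sum_j\bbE V_j\le1$ by \eqref{eq:counts}. Hence $\bbE e^{\sum_jV_j}\le e^{e-1}<6$, and \eqref{eq:conc1} fails with probability at most $6e^{-\tau/\zeta}\le6e^{-b}$. Each of the $M+3$ inequalities in \eqref{eq:conc2}--\eqref{eq:conc3} fails with probability at most $e^{-2M\tau^2}\le e^{-2\sqrt M}$. This follows from Hoeffding's inequality for \eqref{eq:conc2}, conditioning on $C_j$ where it appears, and from its martingale version for \eqref{eq:conc3}. There are at most $b2^b$ pairs $(s,l)$, and $M\ge b^4$. So for $c$ large enough, the total probability of a failure is less than $1/2$.

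Fix a codebook that satisfies all of these inequalities and has $M'\ge(1-4\tau)M\ge M/2$ surviving indices. Then $M'\ge\mu Nb^{-21}$. Each conditional expectation in \eqref{eq:conc3} is at most the left side of \eqref{eq:conc1}, so
\begin{equation}\label{eq:light}
\frac1M\sum_i(F_i^-+F_i^+)\le4\tau.
\end{equation}

\emph{Choice of level.} Fix $s$, and let $\calH_l$ be the set of surviving indices that are heavy at level $l$. These sets increase with $l$. We claim that for some $l\le l^\star$,
\begin{equation}\label{eq:level}
|\calH_l|\le L\qquad\text{and}\qquad\pi_{s,t_l}+\sum_{j\in\calH_l}q_{s,t_l}(C_j)\le L\eps'.
\end{equation}
If $|\calH_0|\le L-1$, then $l=0$ works by \eqref{eq:test1}. Otherwise $|\calH_0|=L$, since no obstruction of the first type survives. Let $l\le l^\star$ be the largest level with $\calH_l=\calH_0$. If every member of $\calH_l$ were costly at level $l$, then an obstruction of the second type (if $l<l^\star$) or the third type (if $l=l^\star$) would survive. So some $j\in\calH_l$ has $\pi_{s,t_l}+q_{s,t_l}(C_j)\le\eps'$. The other $L-1$ members contribute at most $\eps'$ each, by \eqref{eq:test1}. This proves \eqref{eq:level}.

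\emph{Decoder.} The messages are the surviving indices. We first use a randomized decoder. Given $y$, it holds a contest between each pair of messages, in which $i$ beats $j$ with probability $Z(C_i,C_j,y)$. It outputs the message that wins all of its contests, or an arbitrary message if there is none. This rule involves neither the state nor the level.

Given $s$, choose $l$ as in \eqref{eq:level}. By the union bound, the error probability of a message $i$ is at most
\begin{equation}
\min\Big\{1,\ f_0(C_i)+\sum_{\text{surviving }j\ne i}f(C_i,C_j)\Big\}\le f_0(C_i)+\sum_{j\in\calH_l\setminus\{i\}}f(C_i,C_j)+F_i^-+F_i^+.
\end{equation}
By \eqref{eq:conc2}, \eqref{eq:light} and \eqref{eq:level}, these error probabilities sum to at most $M(L\eps'+(L+5)\tau)$. Dividing their sum by $M'$ rather than $M$ adds at most $1-M'/M\le4\tau$. So the average error probability is at most $L\eps+(5L+9)\tau$ for every $s$.

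To make the decoder deterministic, draw $\psi(y)$ from the output distribution of the randomized decoder, independently for each $y$. The average success probability in state $s$ is $\frac1{M'}\sum_yW(y|C_{\psi(y)},s)$. The terms of this sum are independent and lie in $[0,1]$, and the sum has mean at most $M'$. By the Chernoff bound, it falls more than $\tau M'$ below its mean with probability at most $e^{-\tau^2M'/2}\le e^{-b^2/4}<1/|\calS|$. Hence some $\psi$ has average error probability at most
\begin{equation}
L\eps+(5L+10)\tau\le L\eps+15L/v\le L\eps+\delta
\end{equation}
in every state, provided $c\ge15$.
\end{IEEEproof}

\section{Optimality of the Bounds}

We now show that the coefficient $\frac1{L+1}$ in \eqref{eq:main} cannot be reduced. Let
\begin{equation}
\eps_L=\frac1{2(L+1)},
\end{equation}
so that $\kappa\eps_L<1/2$ for every $\kappa<L+1$. The first theorem concerns our converse and is unconditional. The second concerns arbitrary bounds.

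\begin{theorem}\label{thm:tight}
Let $L\ge1$, $k\ge2$ and $N>L$ be integers, and let $h=2k+L+1$. There is an AVC with $|\calX|=hN$ and $|\calS|=h\binom N{L+1}$ such that, for all $\gamma\in(0,\frac12)$,
\begin{equation}
\barM_k(\eps_L)\ge N,\qquad M^\star(\tfrac12-\gamma)\le\frac{Lh+1}\gamma.
\end{equation}
\end{theorem}

For fixed $L$ and $\delta<\eps_L$, these channels have a gap of $\frac{1-o(1)}{L+1}\log|\calS|$ or more between $\log\barM_k(\eps_L)$ and $\log M^\star(L\eps_L+\delta)$, at any order $k=N^{o(1)}$.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,\frac14)$. Given an AVC, it is NP-hard to distinguish between the following alternatives.
\begin{itemize}
\item[(a)] For any fixed $L\ge1$, among AVCs with $|\calS|=|\calX|^{L+1}$ and $|\calY|\le|\calX|^2$:
\[
M^\star(\eps_L)\ge|\calX|^{1-\gamma}\qquad\text{or}\qquad M^\star(\tfrac12-\gamma)\le|\calX|^\gamma.
\]
\item[(b)] For any fixed $\eps\in(0,\frac12)$, among AVCs with $|\calS|$ and $|\calY|$ polynomial in $|\calX|$:
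\[
M^\star(\eps)\ge|\calX|^{1-\gamma}\qquad\text{or}\qquad M^\star(1-\eps)\le|\calX|^\gamma.
\]
\end{itemize}
\end{theorem}

Part (b) says that $\log M^\star$ is hard to approximate within any constant factor, even if the error probability may rise from $\eps$ to $1-\eps$. Without an adversary, the same slack allows an approximation within a constant number of bits \cite{BF}. Part (a) identifies the exact threshold. For real $\kappa\ge1$, call $\theta\ge0$ \emph{attainable at factor $\kappa$} if, for all fixed rational $\eps,\delta\in(0,1)$, some quasi-polynomial time algorithm maps each AVC to a number $R$ with
\begin{equation}\label{eq:attainable}
\log M^\star(\eps)\le R\le\log M^\star(\kappa\eps+\delta)+\theta\log|\calS|+o\big(\log(|\calX||\calS||\calY|)\big).
\end{equation}

\begin{corollary}\label{cor:threshold}
Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Then $\theta$ is attainable at factor $\kappa$ if and only if
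\begin{equation}
\theta\ge\frac1{\lfloor\kappa\rfloor+1}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $L=\lfloor\kappa\rfloor$. Sufficiency follows from Thms.~\ref{thm:converse} and \ref{thm:achievability}. If $\theta<\frac1{L+1}$, take $\eps=\eps_L$, and take $\delta=\gamma$ so small that $\kappa\eps_L+\delta\le\frac12-\gamma$ and $\theta(L+1)\le1-3\gamma$. In the first alternative of Thm.~\ref{thm:hard}(a), \eqref{eq:attainable} gives $R\ge(1-\gamma)\log|\calX|$. In the second it gives $R\le(1-2\gamma+o(1))\log|\calX|$. So the algorithm would distinguish them.
\end{IEEEproof}

\begin{remark}
A converse often has free parameters, such as a jamming strategy or an auxiliary output distribution, whose best values may be hard to find. Suppose that every choice of parameters gives a valid upper bound, and can be described and evaluated in quasi-polynomial time. If the best choice satisfied \eqref{eq:attainable} with $\theta<1/(\lfloor\kappa\rfloor+1)$, it would certify the second alternative of Thm.~\ref{thm:hard}(a). This would place coNP in nondeterministic quasi-polynomial time.
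\end{remark}

Both theorems use the following family of channels.

\begin{example}[Imitation channel]\label{ex:imitation}
Let $\calH$ be a nonempty family of $K$-element subsets of $\calX$, and let $T\ge1$. A state is a list of $T$ members of $\calH$. The channel picks one element uniformly from each of these sets, independently, obtaining $x_1,\ldots,x_T$. On input $x$, it outputs the multiset $\{x,x_1,\ldots,x_T\}$. The adversary imitates the transmitter perfectly if it can spread its choice evenly over the code, using sets that consist of codewords.
\end{example}

\begin{lemma}\label{lemma:imitation}
The channel of Example~\ref{ex:imitation} has the following properties.
\begin{itemize}
\item[(i)] If some set of $M$ inputs meets each member of $\calH$ at most once, then there is an $(M,\frac T{2K})$ code.
\item[(ii)] If every set of more than $r$ inputs contains a member of $\calH$, then every $(M,\eps)$ code satisfies
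\begin{equation}
1-\eps\le\frac1{T+1}+\frac{r+T}M.
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (i), use the $M$ inputs as codewords. Fix a tournament on the messages in which each message beats at most $M/2$ others. Among the messages whose codewords appear in the output, decode to the one that beats all the rest, if it exists. Each $x_l$ is a codeword with probability at most $1/K$. This codeword is determined by the state, so it beats a uniform message with probability at most $1/2$. The union bound proves (i).

For (ii), repeatedly remove a group of $K$ messages whose codewords form a member of $\calH$, until this is no longer possible. The remaining messages have at most $r$ distinct codewords. Messages that share a codeword have total success probability at most $1$. So the remaining messages have total success probability at most $r$ in every state.

Suppose that $g>0$ messages were removed, and let the adversary choose $T$ groups independently and uniformly. Then $x_1,\ldots,x_T$ are the codewords of messages $I_1,\ldots,I_T$ that are independent and uniform among the removed ones. Let the transmitted message $I_0$ be another such message. The output $Y$ is a symmetric function of $I_0,\ldots,I_T$, so
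\begin{equation}
(T+1)\,\bbP(\psi(Y)=I_0)=\bbE\,|\{l:I_l=\psi(Y)\}|\le1+\sum_{l<l'}\bbP(I_l=I_{l'})=1+\frac{T(T+1)}{2g}.
\end{equation}
Thus the removed messages have total success probability at most $\frac g{T+1}+\frac T2$, on average over the state. Adding the two contributions proves (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:tight}]
Let $\calX=[N]\times[h]$, and call the two coordinates of an input its index and its color. Use Example~\ref{ex:imitation} with $T=1$ and $K=L+1$, where $\calH$ consists of all $K$-element sets of a single color. Every set of more than $Lh$ inputs contains a member of $\calH$. So Lemma~\ref{lemma:imitation}(ii) gives the bound on $M^\star$.

The pseudo-code pretends that all $N$ codewords have different colors, as in the standard Sherali--Adams solution for the pigeonhole principle. Given colors $a_i$, let $\phi(i)=(i,a_i)$, and let $\psi$ be the tournament decoder from Lemma~\ref{lemma:imitation}(i), with a fixed default value. Each entry depends on the colors of at most two indices, and these indices are determined by the name of the entry. For $|\alpha|\le k$, take any set of at most $h$ indices that includes those on which $\alpha$ depends. Color this set by a uniformly random injection into $[h]$, and let $p(\alpha)$ be the probability that $\alpha$ holds. A restriction of a uniform injection is uniform, so $p$ is well defined and satisfies \eqref{eq:consistency}.

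To check \eqref{eq:reliability}, condition on the colors of all indices involved in $\alpha$ or in the state. Even with the transmitted index added, there are at most $2(k-2)+K+1\le h$ indices. The colors are distinct, so at most one element of the state is a codeword. An error requires that the channel pick this element, and that its index beat the transmitted one. Averaged over the transmitted index, this has probability at most $\frac1{2K}=\eps_L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:hard}]
We use two known results. First, for every fixed $\eta\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\eta}$ from those with independence number at most $n^\eta$ \cite{Hastad,Zuckerman}. Second, a graph with no $K$-clique and with independence number at most $a$ has at most $(a+1)^{K-1}$ vertices \cite{ES}.

For (a), let $T=1$ and $K=L+1$. For (b), let $T=\lceil2/\eps\rceil$ and $K=\lceil T/(2\eps)\rceil$. Set $\eta=\gamma/K$. Given a graph with a sufficiently large number $n$ of vertices, let $\calX$ be its vertex set and let $\calH$ be its family of $K$-cliques. If the independence number is at most $n^\eta$, then every set of more than
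\begin{equation}
r=(n^\eta+1)^{K-1}=o(n^\gamma)
\end{equation}
vertices contains a member of $\calH$. In particular, an empty $\calH$ already decides the instance, so we may assume that $\calH$ is nonempty. The channel of Example~\ref{ex:imitation} can be written down in polynomial time, and has $|\calY|\le n^{T+1}$. By repeating states we may take $|\calS|=n^{KT}$.

An independent set meets each clique at most once. So if the independence number is at least $n^{1-\eta}$, then Lemma~\ref{lemma:imitation}(i) gives $M^\star(\frac T{2K})\ge n^{1-\gamma}$, which implies the first alternative in both (a) and (b). If the independence number is at most $n^\eta$, then Lemma~\ref{lemma:imitation}(ii) gives $M^\star(\frac12-\gamma)\le(r+1)/\gamma$ in case (a), and $M^\star(1-\eps)\le2(r+T)/\eps$ in case (b). Both quantities are at most $n^\gamma$ for large $n$.
\end{IEEEproof}

\end{document}
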